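# No Spurious Memories in Higher-Order Kuramoto Networks at Small Extensive Load and Weak Pairwise Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebbian networks of binary neurons have local minima that were never stored, and many-body coupling does not remove them. We ask whether these spurious memories survive in the higher-order Kuramoto network of Nägerl and Berloff, which combines a pairwise coupling $J$ with a four-body coupling $K$. For $N$ identical noiseless oscillators storing $P\le cN$ random binary patterns, with $0\le J\le cK/P$ and $c$ a small constant, we prove that with high probability the stored patterns are the only local minima of the energy. Almost every initial condition then converges to a stored pattern, exactly and up to a global phase. We also treat the mean-field free energy at temperature $T$ and the Ott–Antonsen equations for Lorentzian frequencies of width $\Delta$. For every finite $P$ and every $K>0$, no mixture of patterns is stable when $0\le J\le T/10$ or $0\le J\le\Delta/10$, respectively. The results include the purely four-body network and have versions for every even interaction order above four. They rest on one inequality for a $2\times2$ susceptibility matrix, which needs no symmetry assumption on the mixture.

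## I. Introduction

An associative memory should return only what was stored in it. The Hopfield model [1] fails this test with as few as three patterns, because their majority vote is also a local minimum [2]. Dense associative memories raise the capacity through many-body coupling [3] but keep such mixtures. Gayrard has constructed large families of them for quadratic, polynomial, and exponential energies [4].

In oscillator networks, pairwise Hebbian coupling does not in general stabilize even the stored binary patterns [5]. A second Fourier harmonic repairs this [6], but it favors all binary states, stored or not. Nägerl and Berloff [7] instead added a Hebbian four-body interaction. They derived the single-pattern phase diagram with thermal noise and with frequency disorder, and simulated retrieval from strong cues. Those calculations follow one pattern at a time. Here we ask what else the network remembers, and we show that at small extensive load and weak pairwise coupling it remembers nothing else.

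Continuous units are known to destabilize particular mixtures. Roudi and Treves found this for symmetric mixtures of threshold-linear units [8]. Nicoletti, D'Amico, and Negri found it for symmetric mixtures in the pairwise vector Hopfield model, analytically at zero load and numerically at finite load [9]. Liu and Li use auxiliary fields to destabilize typical unstored binary states of dense Winfree networks [10]. These results do not classify all local minima. Honeycomb oscillator networks do admit such a classification [11], but their stable states are set by the graph rather than by Hebbian learning.

Related results occur in nonconvex optimization. On the sphere, orthogonal fourth-order tensors have no spurious maxima [12], and random overcomplete tensors have none in a superlevel set [13]. Replacing signs by phases removes spurious minima in synchronization problems with one planted vector [14,15]. We borrow from that work the method of testing the Hessian along projections of a fixed vector. The new difficulty is that many patterns compete under $N$ separate modulus constraints, and a mixture may have arbitrary amplitudes and phases.

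We first define the models and state the results for equilibrium, heterogeneous frequencies, and finite load. We then prove the instability of mixtures in mean-field theory and transfer it to the finite network.

## II. Higher-order Kuramoto memories and their stable states

The patterns $\xi^1,\dots,\xi^P\in\{\pm1\}^N$ have independent uniform entries. Write $x_j=e^{i\theta_j}$, and let $\langle\cdot\rangle$ denote the average over sites $j$. For even $p\ge4$, $K>0$, and $J\ge0$, the Hamiltonian of Ref. [7] is

$$
H=-N\sum_{\mu=1}^P F(z_\mu),\qquad z_\mu=\langle\xi^\mu x\rangle,\qquad F(z)=\frac J2|z|^2+\frac K{p!}|z|^p. \tag{1}
$$

The $J$–$K$ model studied there has $p=4$.

We identify $\mathbb C$ with $\mathbb R^2$, write $u\cdot v=\operatorname{Re}(\bar uv)$, and set $K'=K/(p-1)!$. Pattern $\mu$ generates the field

$$
h_\mu=\nabla F(z_\mu)=\bigl(J+K'|z_\mu|^{p-2}\bigr)z_\mu .
$$

We call $\mu$ *condensed* if $z_\mu\ne0$, and then define $\chi_\mu>0$ by $z_\mu=\chi_\mu h_\mu$. A *mixture* has at least two condensed patterns. The matrices $D_\mu=\nabla^2F(z_\mu)$ are positive semidefinite. For condensed $\mu$, the eigenvalue of $D_\mu$ perpendicular to $z_\mu$ is $1/\chi_\mu$, and the eigenvalue along $z_\mu$ is

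$$
d_\mu=J+(p-1)K'|z_\mu|^{p-2}\ \ge\ \frac{3}{\chi_\mu}-2J. \tag{2}
$$

This factor of three drives the instability.

### A. Equilibrium mean-field theory

An oscillator in a complex field $S$ has mean phasor

$$
M(S)=\phi(|S|)\,S,\qquad \phi(y)=r(y)/y .
$$

At zero temperature, at temperature $T$, and for Lorentzian frequencies of half-width $\Delta$, the response $r$ is respectively

$$
r_0(y)=1,\qquad r_T(y)=\frac{I_1(y/T)}{I_0(y/T)},\qquad r_\Delta(y)=\frac{y}{\Delta+\sqrt{\Delta^2+y^2}}. \tag{3}
$$

As $N\to\infty$ at fixed $P$, the sites split into equally large classes labeled by their pattern bits $\xi\in\{\pm1\}^P$. Let $\mathbb E$ be the uniform average over $\xi$, and let $Z_\xi$, with $|Z_\xi|<1$, be the mean phasor of a class. The constrained free energy per oscillator is

$$
\mathcal F[Z]=\mathbb E\,W(|Z_\xi|)-\sum_\mu F(z_\mu),\qquad z_\mu=\mathbb E[\xi_\mu Z_\xi], \tag{4}
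$$

where $W(0)=0$ and $W'$ is the inverse function of $r_T$. On single-pattern states, $\mathcal F/T$ is the rate function $\Phi$ of Ref. [7].

**Theorem 1.** *Let $T>0$ and $0\le J\le T/10$. For every $P$, every $K>0$, and every even $p\ge4$, the Hessian of $\mathcal F$ has a negative eigenvalue at every stationary mixture. Each local minimum is therefore the incoherent state or a single-pattern retrieval state.*

### B. Dynamical mean-field theory for heterogeneous frequencies

For Lorentzian frequencies without noise, the Ott–Antonsen ansatz [16] gives, in the rotating frame,

$$
\dot Z_\xi=-\Delta Z_\xi+\tfrac12\bigl(S_\xi-\bar S_\xi Z_\xi^2\bigr),\qquad S_\xi=\sum_\mu h_\mu\xi_\mu . \tag{5}
$$

**Theorem 2.** *Let $\Delta>0$ and $0\le J\le\Delta/10$. For every $P$, every $K>0$, and every even $p\ge4$, each solution of Eq. (5) with all $|Z_\xi(0)|<1$ converges to a fixed point. Every stationary mixture in this domain is linearly unstable, and for almost every initial condition the limit has at most one condensed pattern.*

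### C. Zero-temperature landscape at finite load

The main result concerns the finite network and involves no closure. Pattern $\mu$ is represented by the circle $\mathcal C_\mu=\{e^{i\psi}\xi^\mu:\psi\in\mathbb R\}$.

**Theorem 3.** *For every even $p\ge4$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $1\le P\le cN$. With probability at least $1-e^{-cN}$, the following hold for all $K>0$ and $0\le J\le cKP^{1-p/2}$.*

*(a) Each $\mathcal C_\mu$ consists of local minima of $H$, with positive definite Hessian transverse to the global rotation.*

*(b) Every other critical point is a global maximum or has a negative Hessian eigenvalue. There are no other local minima.*

*(c) For almost every initial condition, the flow $\dot\theta_j=-\partial H/\partial\theta_j$ converges to a point of some $\mathcal C_\mu$. For almost every initial condition with $|z_\nu|\ge0.85$, the limit lies on $\mathcal C_\nu$.*

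The continuous phases are essential. If Eq. (1) is restricted to binary states, then for $P=3$ and large $N$ the state $\operatorname{sign}(\xi^1+\xi^2+\xi^3)$ is stable against all single flips with high probability [2,4].

## III. Analytical details of mixture instability

### A. Response functions

The Jacobian $M'(S)$ is symmetric, with eigenvalue $r'(|S|)$ along $S$ and $\phi(|S|)$ perpendicular to it. We regard its trace as a function $k(s)=\phi+r'$ of $s=|S|^2$. Each response in Eq. (3) has two properties:

- **(R1)** $r$ is nondecreasing and concave, and $\phi$ is strictly decreasing.
- **(R2)** $k$ is completely monotone. In particular, $k'''\le0\le k''''$.

For $r_0$ and $r_\Delta$ these are elementary, with $k=s^{-1/2}$ and $k=(\Delta^2+s)^{-1/2}$.

For $r_T$, rescale to $T=1$. The product $I_0(y)=\prod_n(1+y^2/j_n^2)$ over the positive Bessel zeros gives

$$
\phi=\sum_n\frac{2}{j_n^2+s},\qquad k=\sum_n\frac{4j_n^2}{(j_n^2+s)^2}.
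$$

Also $r'>0$, since it is a variance. For concavity, note that $r''<0$ for small $y>0$. The identity $r'=1-r/y-r^2$ gives $r'''=2(r'-\phi)/y^2-2r'^2<0$ at any positive zero of $r''$, so there is no first such zero.

### B. The instability inequality

We allow infinitely many patterns, as needed in Sec. IV.

**Proposition.** *Let $r$ be one of the responses (3), and let $(z_\mu)$ be square summable. Put $S=\sum_\mu h_\mu\xi_\mu$ with independent uniform signs $\xi_\mu$. Assume $\mathbb E\,\phi(|S|)<\infty$, and set $m=\mathbb E\,M'(S)$. If every condensed $\mu$ satisfies*

$$
z_\mu=\mathbb E[\xi_\mu M(S)],\qquad m\preceq D_\mu^{-1},\qquad J\chi_\mu\le\tfrac1{20}, \tag{6}
$$

*then at most one pattern is condensed.*

Suppose that at least two patterns are condensed. We derive incompatible bounds on $\kappa=\operatorname{tr}m$. Indices below run over condensed patterns, and $y=|S|$. By Eqs. (2) and (6),

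$$
m\preceq\chi_\mu I,\qquad h_\mu\cdot mh_\mu\le\tau\chi_\mu|h_\mu|^2,\qquad \tau=\tfrac{10}{29}. \tag{7}
$$

*a. Condensed amplitudes are comparable.* Put $R=S-h_\mu\xi_\mu$. Take the scalar product of the first equation in (6) with $h_\mu$ and average over $\xi_\mu$:

$$
\chi_\mu|h_\mu|^2=|h_\mu|^2\,\mathbb E\phi(y)+\tfrac12\mathbb E\Bigl[(h_\mu\cdot R)\bigl(\phi(|R+h_\mu|)-\phi(|R-h_\mu|)\bigr)\Bigr].
$$

The last term is nonpositive because $\phi$ decreases. Hence

$$
\chi_\mu\le\mathbb E\phi(y)\le\kappa. \tag{8}
$$

This step uses only the self-consistency equation.

Equation (7) gives $\kappa\le(1+\tau)\chi_\nu$, so $\chi_\nu/\chi_\mu\ge29/39$ for all $\mu,\nu$. Since

$$
|h_\mu|^2=\chi_\mu^{-2}\left(\frac{1-J\chi_\mu}{K'\chi_\mu}\right)^{2/(p-2)},
$$

we obtain $|h_\mu|^2/|h_\nu|^2\ge\frac{19}{20}\bigl(\frac{29}{39}\bigr)^3>0.39$. The number $n$ of condensed patterns is therefore finite.

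Set $\sigma^2=\sum_\mu|h_\mu|^2$ and $b_\mu=|h_\mu|^2/\sigma^2$. Summing $(b_{\max}-b_\mu)(b_\mu-b_{\min})\ge0$ gives the Kantorovich bound

$$
\sum_\mu b_\mu^2\le b_{\max}+b_{\min}-nb_{\max}b_{\min}\le\frac{(b_{\max}+b_{\min})^2}{4nb_{\max}b_{\min}}\le\frac5{4n}. \tag{9}
$$

*b. Upper bound from stability.* The matrix $\Sigma=\sigma^{-2}\sum_\mu h_\mu h_\mu^{\mathsf T}$ has eigenvalues $1-\epsilon$ and $\epsilon$, with $0\le\epsilon\le\frac12$. Define

$$
\bar\chi=\sum_\mu b_\mu\chi_\mu=\sigma^{-2}\,\mathbb E[y\,r(y)],
$$

where the second equality follows from self-consistency. Averaging Eq. (7) over $\mu$ gives $m\preceq\bar\chi I$ and $\operatorname{tr}(m\Sigma)\le\tau\bar\chi$. In the eigenbasis of $\Sigma$,

$$
(1-\epsilon)\kappa=\operatorname{tr}(m\Sigma)+(1-2\epsilon)m_{22}.
$$

Consequently,

$$
\frac\kappa{\bar\chi}-1\le\frac{\tau-\epsilon}{1-\epsilon}. \tag{10}
$$

*c. Lower bound from field fluctuations.* The variable $s=y^2/\sigma^2$ has mean one. Let $V$ be its variance and $V_3$ its third central moment. We claim that, whenever $V>0$,

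$$
\frac\kappa{\bar\chi}-1\ge\min\left\{\frac V{\Pi+\Pi^2},\frac V{1+V}\right\},\qquad \Pi=\sqrt{1-V+V_3/V}. \tag{11}
$$

The first entry is read as $+\infty$ if $\Pi=0$.

Replacing $r$ by $r(\sigma\,\cdot)$ and $y$ by $y/\sigma$ preserves (R1), (R2), and $\kappa/\bar\chi$, so we may take $\sigma=1$. We use two-point Gauss quadrature. Let $s_1<1<s_2$ be the roots of

$$
(s-1)^2-\frac{V_3}V(s-1)-V=0,
$$

and give them probabilities $w_1,w_2$ with mean one. This two-point law has the same first three moments as $s$, and

$$
s_1s_2=\Pi^2,\qquad s_1+s_2=1+\Pi^2+V.
$$

The identity $w_1s_1(s_1-s_2)^2=\mathbb E[s(s-s_2)^2]$ shows that $s_1\ge0$, so $\Pi$ is real. For $r_0$, the hypothesis $\mathbb E\phi<\infty$ forces $s>0$, and then $s_1>0$.

A function with nonnegative fourth derivative lies above its cubic Hermite interpolant at the double nodes $s_1,s_2$. Its expectation is therefore at least its two-point average. By (R2) this applies to $k$. It also applies to $-\sqrt s\,r(\sqrt s)$, whose derivative is $-k/2$. With $y_i=\sqrt{s_i}$ and $r_i=r(y_i)$, we get

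$$
\kappa\ge\sum_iw_ik(s_i),\qquad \bar\chi\le\sum_iw_iy_ir_i .
$$

If $y_1>0$, concavity and monotonicity of $r$ give

$$
\frac\kappa{\bar\chi}\ge\frac{w_1\left[\dfrac{r_1}{y_1}+\dfrac{r_2-r_1}{y_2-y_1}\right]+w_2\dfrac{r_2}{y_2}}{w_1y_1r_1+w_2y_2r_2}.
$$

By (R1), $(r_1,r_2)$ is a nonnegative combination of $(1,1)$ and $(y_1,y_2)$. The numerator and denominator are linear in $(r_1,r_2)$, so the quotient is at least the smaller of its values at these two vectors.

At $(y_1,y_2)$ the value is $1+w_1$. At $(1,1)$ it is $1+V/(\Pi+\Pi^2)$, by the identities

$$
\sum_iw_iy_i=\frac{1+\Pi}{y_1+y_2},\qquad \frac1{y_i}=\frac{y_1+y_2-y_i}\Pi,\qquad (y_1+y_2)^2=(1+\Pi)^2+V.
$$

If $y_1=0$, the response is $r_T$ or $r_\Delta$. Then $k(0)=2\phi(0)\ge2\phi(y_2)$ and $\sum_iw_iy_ir_i=\phi(y_2)$, which again gives the lower bound $1+w_1$.

Finally, $w_1/w_2=V/(1-s_1)^2\ge V$, so $w_1\ge V/(1+V)$. This proves Eq. (11).

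*d. Three or more patterns.* Let $B$ be the Gram matrix $(h_\mu\cdot h_\nu/\sigma^2)$ with its diagonal set to zero, so that $s-1=\xi^{\mathsf T}B\xi$. Only repeated pairs of indices contribute to the second moment, and only triangles to the third. The full Gram matrix has the same nonzero eigenvalues as $\Sigma$. Thus

$$
V=2\operatorname{tr}B^2=2\Bigl[1-2\epsilon(1-\epsilon)-\sum_\mu b_\mu^2\Bigr],\qquad V_3=8\operatorname{tr}B^3. \tag{12}
$$

For $n\ge3$, put

$$
v_n=1-\frac5{4n}\ge\frac7{12},\qquad q=1-\frac{24}7\epsilon(1-\epsilon)\in\Bigl[\frac17,1\Bigr].
$$

Equations (9) and (12) give $V\ge2v_nq\ge\frac76q>0$.

Okumura's inequality [17] states that a traceless real symmetric $n\times n$ matrix satisfies

$$
|\operatorname{tr}B^3|\le\omega_n(\operatorname{tr}B^2)^{3/2},\qquad \omega_n=\frac{n-2}{\sqrt{n(n-1)}}.
$$

Therefore

$$
\Pi^2\le1-V+\omega_n\sqrt{8V}\le1+2\omega_n^2\le3-\frac5n .
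$$

It follows that $\Pi\le\frac74-\frac1n$ and $\Pi+\Pi^2\le\frac{19}4-\frac6n\le\frac{19}4v_n$. The two entries in Eq. (11) are thus at least $\frac8{19}q$ and $\frac7{13}q$. Comparing with Eq. (10), and using $\tau<0.345$, we find

$$
0.421-1.444\,\epsilon(1-\epsilon)\le\frac8{19}q\le\frac{\tau-\epsilon}{1-\epsilon}\le0.345-0.655\,\epsilon(1+\epsilon).
$$

This requires $0.076-0.789\,\epsilon+2.099\,\epsilon^2\le0$. The discriminant is $0.622521-0.638096<0$, a contradiction.

*e. Two patterns.* If $h_1$ and $h_2$ are collinear, then $\epsilon=0$. Equations (9) and (12) give $V\ge\frac34$ and $V_3=0$, so $\Pi\le\frac12$. Equation (11) yields $\kappa/\bar\chi-1\ge\frac37>\tau$, contradicting Eq. (10).

Otherwise put $\phi_\pm=\phi(|h_1\pm h_2|)$. Self-consistency reads

$$
\chi_1h_1=\tfrac12(\phi_++\phi_-)h_1+\tfrac12(\phi_+-\phi_-)h_2,
$$

and likewise with the indices exchanged. Linear independence forces $\phi_+=\phi_-=\chi_1=\chi_2$. Hence $h_1\perp h_2$ and $|h_1|=|h_2|$, so $\epsilon=\frac12$. Equation (10) now gives $\kappa\le2\tau\bar\chi<\bar\chi$, contradicting Eq. (8). The Proposition is proved. ∎

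### C. Proofs of Theorems 1 and 2

We use the implication

$$
D\succ0,\quad mDm\preceq m\quad\Longrightarrow\quad m\preceq D^{-1}. \tag{13}
$$

It holds because the symmetric matrix $A=D^{1/2}mD^{1/2}$ satisfies $A^2\preceq A$.

We also use two standard facts about real-analytic gradient flows. Every forward trajectory with compact closure converges to a critical point [18]. The initial conditions that converge to critical points with a negative Hessian eigenvalue form a null set, even if those points are not isolated. The second fact is the center-stable manifold argument of Ref. [19], applied to the time-one map.

*a. Equilibrium.* With respect to the average $\mathbb E$, the gradient of $\mathcal F$ is $G_\xi=M^{-1}(Z_\xi)-S_\xi$. A stationary point therefore has $Z_\xi=M(S_\xi)$, which gives the first condition in (6). If its Hessian is positive semidefinite, then

$$
\sum_\nu\delta z_\nu\cdot D_\nu\,\delta z_\nu\le\mathbb E\bigl[\delta Z\cdot M'(S)^{-1}\delta Z\bigr]
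$$

for all $\delta Z$. Choose $\delta Z_\xi=\xi_\mu M'(S_\xi)u$ with $u\in\mathbb R^2$. Then $\delta z_\mu=mu$, and the right side equals $u\cdot mu$. Dropping the terms $\nu\ne\mu$ and applying Eq. (13) gives $m\preceq D_\mu^{-1}$ for condensed $\mu$.

Equation (8) gives $\chi_\mu\le\phi(0)=1/(2T)$, so $J\chi_\mu\le1/20$. The Proposition now proves Theorem 1. ∎

*b. Heterogeneous frequencies.* Gradient structures for related Kuramoto reductions are known [20], and we verify the one needed here directly. Use Eq. (4) with $W(\rho)=-\Delta\ln(1-\rho^2)$, whose derivative is the inverse of $r_\Delta$. Then

$$
G_\xi=\frac{2\Delta Z_\xi}{1-|Z_\xi|^2}-S_\xi,\qquad \dot Z_\xi=-\tfrac12\bigl(G_\xi-Z_\xi^2\bar G_\xi\bigr).
$$

The real-linear map $G\mapsto\frac12(G-Z^2\bar G)$ is symmetric, with eigenvalues $\frac12(1\pm|Z|^2)>0$. Equation (5) is therefore a gradient flow of $\mathcal F$ in an analytic metric. Since $\mathcal F$ diverges at the boundary, every trajectory converges.

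The equilibrium argument applies with $\phi(0)=1/(2\Delta)$. Every stationary mixture thus has a negative Hessian eigenvalue and is linearly unstable, and the mixtures together attract only a null set. This proves Theorem 2. ∎

## IV. Analytical details at finite load

When $P$ grows with $N$, a state can spread its overlap over many patterns, and each overlap may be smaller than the sampling error. We handle this by normalizing the field and passing to a limit in distribution.

### A. Typical patterns

Fix a sequence of functions $f_i:\mathbb C\to[-1,1]$, each 1-Lipschitz, that determines weak convergence of probability measures. Let $\mathcal G_\ell$ be the event that

$$
\sum_\mu|\langle\xi^\mu u\rangle|^2\le(1+1/\ell)\langle|u|^2\rangle\qquad\text{for all }u\in\mathbb C^N, \tag{14}
$$

and that

$$
\Bigl|\Bigl\langle f_i\Bigl(\xi^\mu\sum_\nu h_\nu\xi^\nu\Bigr)\Bigr\rangle-\mathbb Ef_i\Bigl(\xi_\mu\sum_\nu h_\nu\xi_\nu\Bigr)\Bigr|\le\frac1\ell \tag{15}
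$$

for all $i\le\ell$, all $\mu\le P$, and all $h\in\mathbb C^P$ with $\|h\|_2\le2$.

For each $\ell$ there is $c_\ell>0$ such that $\mathbb P(\mathcal G_\ell)\ge1-e^{-c_\ell N}$ when $P\le c_\ell N$ and $N$ is large. Indeed, an $N\times P$ random sign matrix has norm at most $\sqrt N+C\sqrt P+t$ with probability at least $1-2e^{-t^2/C}$, for an absolute constant $C$ [21, Theorem 5.39]. This gives Eq. (14).

On that event, the difference in Eq. (15) is 3-Lipschitz in $h$. Take a $1/(6\ell)$-net of the ball, with at most $(25\ell)^{2P}$ points. By Hoeffding's inequality, the probability of a deviation above $1/(2\ell)$ anywhere on the net is at most $2\ell P(25\ell)^{2P}e^{-N/(8\ell^2)}$. This proves the probability bound.

It now suffices to show that, for one sufficiently large $\ell$, statements (a)–(c) hold deterministically whenever

$$
\mathcal G_\ell\text{ holds},\qquad JP^{p/2-1}\le K'/\ell. \tag{16}
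$$

### B. Stable critical points approach a pattern

Call a critical point *stable* if $H<0$ there and its Hessian is positive semidefinite. Consider any sequence of networks satisfying Eq. (16) with $\ell\to\infty$, and a stable critical point $x$ of each. We show that $a=\max_\mu|z_\mu|$ tends to one.

Relabel the patterns so that $a=|z_1|\ge|z_2|\ge\cdots$. Multiply $H$ by a positive constant so that $J+K'a^{p-2}=1$. Then

$$
h_\mu=t_\mu z_\mu,\qquad t_\mu=J+K'|z_\mu|^{p-2}\le1,\qquad \|h\|_2^2\le\|z\|_2^2\le2.
$$

*a. Exact stability conditions.* Let $S_j=\sum_\mu h_\mu\xi_j^\mu$. Criticality means that $S_j=y_jx_j$ with $y_j$ real. The second variation along $\theta+\varepsilon\varphi$ gives

$$
\sum_\mu\delta z_\mu\cdot D_\mu\,\delta z_\mu\le\langle y\varphi^2\rangle,\qquad \delta z_\mu=\langle i\xi^\mu x\varphi\rangle. \tag{17}
$$

Since $D_1\succeq I$, a variation supported on one site shows that $y_j>0$. Hence $y_j=|S_j|$ and $x_j=M(S_j)$, with the response $r_0$.

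Define $m=\langle M'(S)\rangle=\langle(ix)(ix)^{\mathsf T}/y\rangle$. For $\varphi_j=\xi_j^\mu\,(u\cdot ix_j)/y_j$ we have $\delta z_\mu=mu$ and $\langle y\varphi^2\rangle=u\cdot mu$. Equations (13) and (17) therefore give

$$
m\preceq D_\mu^{-1}\quad(z_\mu\ne0),\qquad \langle1/y\rangle=\operatorname{tr}m\le2. \tag{18}
$$

By Jensen's inequality, $\frac12\le\langle y\rangle=\sum_\mu t_\mu|z_\mu|^2\le Pa^2$. Thus $K'\le a^{2-p}\le(2P)^{p/2-1}$, and Eq. (16) implies $J\to0$.

Equation (2) and $d_\mu\ge t_\mu$ give $t_\mu^2/d_\mu\le(t_\mu+2J)/3$. Hence

$$
\sum_\mu h_\mu\cdot mh_\mu\le\tfrac13\langle y\rangle+\tfrac43J. \tag{19}
$$

Pass to any subsequence along which $a$, $m$, and $\sum_\mu h_\mu h_\mu^{\mathsf T}$ converge, with limits $\hat a$, $\hat m$, and $\Gamma$. Suppose the empirical law of $\xi_j^1S_j$ converges weakly to the law of a variable $Y$. Then

$$
\mathbb E|Y|^{-1}\le2,\qquad \mathbb EM'(Y)\preceq\hat m,\qquad \langle y\rangle\to\mathbb E|Y|. \tag{20}
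$$

The first statement follows from Eq. (18) by lower semicontinuity, and shows that $Y\ne0$ almost surely. The second follows in the same way, since $u\cdot M'(S)u$ is nonnegative, even, and continuous away from zero. The third uses the bound $\langle y^2\rangle\le4$, which follows from Eq. (14) by duality.

*b. The overlaps cannot all vanish.* Suppose $\hat a=0$, so that $\max_\mu|h_\mu|\to0$. By the Lindeberg central limit theorem and Eq. (15), Eq. (20) holds for a centered Gaussian $Y$ of covariance $\Gamma$. Since $\mathbb E|Y|^{-1}$ is finite, $\Gamma$ has rank two.

In the plane, $M'$ is the locally integrable weak derivative of $M$. Gaussian integration by parts and Eq. (19) give

$$
\mathbb E|Y|=\mathbb E[Y\cdot M(Y)]=\operatorname{tr}\bigl(\Gamma\,\mathbb EM'(Y)\bigr)\le\operatorname{tr}(\Gamma\hat m)\le\tfrac13\mathbb E|Y|,
$$

which is impossible.

*c. Only one overlap survives.* We now have $\hat a>0$ and $K'\to\hat a^{2-p}$. Pad the overlap vectors with zeros, and pass to a further subsequence along which $z_\mu\to\hat z_\mu$ for every $\mu$. The limit is square summable.

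The ordering gives $|z_\mu|^2\le2/\mu$, so

$$
\sum_{\mu>L}|h_\mu|^2\le2\bigl[J+K'(2/L)^{p/2-1}\bigr]^2.
$$

Thus $h$ converges in norm to $\hat h$, where $\hat h_\mu=\hat a^{2-p}|\hat z_\mu|^{p-2}\hat z_\mu$.

Put $\hat S=\sum_\mu\hat h_\mu\xi_\mu$. For each $\mu$ with $\hat z_\mu\ne0$, Eq. (15) shows that the empirical law of $\xi_j^\mu S_j$ converges to the law of $\xi_\mu\hat S$. By Eq. (20), this law has no atom at zero. We may therefore pass to the limit in $z_\mu=\langle M(\xi^\mu S)\rangle$ and in Eq. (18):

$$
\hat z_\mu=\mathbb E[\xi_\mu M(\hat S)],\qquad \mathbb EM'(\hat S)\preceq\hat D_\mu^{-1},\qquad \mathbb E|\hat S|^{-1}\le2.
$$

These are the hypotheses of the Proposition, with $r=r_0$, $J=0$, and $K'=\hat a^{2-p}$. Only pattern 1 is condensed, and $\hat a=|M(\hat h_1)|=1$. Since the subsequence was arbitrary, $a\to1$.

### C. Exact retrieval

*a. No other stable critical points.* Continue with the same sequence, and rotate the phases so that $z_1=a>0$. By Eq. (14),

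$$
\rho^2:=\sum_{\mu\ge2}|z_\mu|^2\le1+1/\ell-a^2\to0 .
$$

Since $K'$ is now bounded, Eq. (16) gives $J\sqrt P\to0$. Consequently,

$$
t_*:=\max_{\mu\ge2}t_\mu\to0,\qquad \max_j|S_j-a\xi_j^1|\le J\sqrt P\,\rho+K'\rho^{p-1}\to0, \tag{21}
$$

where $t_*=0$ if $P=1$. Eventually $y_j\ge\frac12$ and $\xi_j^1\operatorname{Re}x_j>0$ at every site.

Put $u=\operatorname{Im}x$. Then $y_ju_j=\operatorname{Im}S_j$, and Eq. (14) gives

$$
\tfrac12\langle u^2\rangle\le\langle yu^2\rangle=\sum_{\mu\ge2}t_\mu\langle\xi^\mu u\rangle^2\le2t_*\langle u^2\rangle .
$$

Once $t_*<\frac14$, this forces $u=0$ and hence $x=\xi^1$. There can therefore be no sequence of stable critical points off the circles $\mathcal C_\mu$ with $\ell\to\infty$. For large $\ell$, Eq. (16) places every stable critical point on one of these circles.

The points with $H=0$ are global maxima. They form a null set, since $H$ is analytic and not identically zero, so none is a local minimum. This proves (b).

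*b. Stability of the patterns.* At $x=\xi^1$ all overlaps and fields are real, so $x$ is critical. Here $a=1$, and the derivation of Eq. (21) applies without any stability assumption.

If $\langle\varphi\rangle=0$, then $\delta z_1=0$ and every other $\delta z_\mu$ is imaginary. The left side of Eq. (17) is then at most $2t_*\langle\varphi^2\rangle$, while the right side is at least $\frac12\langle\varphi^2\rangle$. For large $\ell$ the Hessian is thus positive definite transverse to the rotation. The same holds for every pattern, which proves (a).

*c. Convergence.* The first assertion of (c) follows from (b) and the gradient-flow facts of Sec. III C, because a trajectory starting with $H<0$ cannot approach $H=0$.

For the second assertion, consider $\mathcal E=-pH/(NK')$, which is nondecreasing along the flow. A cue with $|z_\nu|\ge0.85$ has $\mathcal E\ge0.85^p$. By Eqs. (14) and (16), every state with $|z_\nu|^2=\frac12$ has

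$$
\mathcal E\le2^{-p/2}+\bigl(\tfrac12+\tfrac1\ell\bigr)^{p/2}+\frac p\ell<0.85^p
$$

for large $\ell$, because $(0.85\sqrt2)^4>2$. The trajectory therefore keeps $|z_\nu|^2>\frac12$. On every other circle $\mathcal C_\mu$, Eq. (14) gives $|z_\nu|^2\le1/\ell$. Only $\mathcal C_\nu$ is accessible, and Theorem 3 is proved. ∎

## Conclusions

The purely four-body Kuramoto network stores a linear number of random binary patterns with, with high probability, no other local minimum. The mechanism is a conflict between two bounds on the susceptibility. The four-body term makes changes of amplitude three times as effective as changes of phase, so at $J=0$ a stable state must have $\kappa\le\frac43\bar\chi$, and less if its overlaps are not collinear. A mixture makes the local field strength fluctuate, which raises $\kappa$ above the permitted value. For weak pairwise coupling, the same conflict excludes stable mixtures in the thermal and Lorentzian mean-field models.

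The constant $c$ in Theorem 3 comes from a compactness argument and is not explicit. We give no bound on the convergence time, and we do not determine the load at which spurious minima first appear. Theorems 1 and 2 concern the limit $N\to\infty$ at fixed $P$, and their constant $1/10$ is not optimized. Whether mixtures are unstable throughout the bistable region $J<2T$ of Ref. [7] remains open.
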